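\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\pdl}{\ensuremath{\mathrm{PDL}}}
\newcommand{\dlpa}{\ensuremath{\mathrm{DL\text{-}PA}}}
\newcommand{\dlpax}{\ensuremath{\mathrm{DL\text{-}PA}^{+}}}
\newcommand{\Props}{\mathbb{P}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\wri}{\operatorname{wr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sem}[1]{\lVert #1\rVert}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\trans}[3]{#1\xrightarrow{#2}#3}
\newcommand{\sT}{\mathsf{T}\,}
\newcommand{\sF}{\mathsf{F}\,}
\newcommand{\sd}{\mathbin{\triangle}}
\renewcommand{\phi}{\varphi}
\newcommand{\proofof}[1]{\par\medskip\noindent\textbf{#1.}\par\nopagebreak}

\begin{document}

\title{Quadratic-Space Tableaux for\\ Dynamic Logic of Propositional Assignments\\ with Converse, Intersection and Difference}
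\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Dynamic Logic of Propositional Assignments (\dlpa) is PSPACE-complete.
Its existing tableaux method keeps an exponentially large tableau in memory, and the known polynomial-space algorithm uses $O(n^2L)$ bits on formulas of length $L$ with $n$ variables.
We give a terminating tableaux calculus without loop checks or eventualities, and use it to decide model checking and satisfiability in deterministic space $O(nL)$.
This bound still holds after adding assignments of formulas and the converse, intersection and difference of programs.
With program complement as well, it becomes $O(nL+n^2h)$, where $h$ is the nesting depth of stars over complements.
A bound $o(L^2)$, even for plain \dlpa, would improve Savitch's theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

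Dynamic Logic of Propositional Assignments (\dlpa) \cite{HLMT11,BHT13} is the instance of Propositional Dynamic Logic (\pdl) whose atomic programs change the truth values of variables.
For example, $\dia{({+}p\cup{-}q)^*}\phi$ says that $\phi$ can be reached by repeatedly making $p$ true or $q$ false.
A model is just a valuation.
The logic has served to describe normative systems \cite{HLMT11}, belief change \cite{Herzig14} and argumentation \cite{DHP14}.

De Lima and Herzig \cite{dLH14} gave a tableaux method for \dlpa.
To handle the Kleene star, their procedure detects repeated labels, checks eventualities and stores the whole tableau.
They bound its running time by $2^{4L+1}L$, where $L$ is the length of the input formula.
They left assignments of formulas, converse, intersection and complement for future work.
Soon afterwards, Balbiani, Herzig, Schwarzentruber and Troquard \cite{BHST14} showed that \dlpa{} is PSPACE-complete.
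Their algorithm is not a tableaux method.
On formulas with $n$ variables their analysis gives $O(n^2L)$ bits of memory, which is cubic in $L$.
We know of no better explicit deterministic bound in the literature.

Our goal is a tableaux method that needs less memory than both procedures and covers the missing connectives.
We obtain deterministic space $O(nL)$ for \dlpa{} with assignments of formulas, converse, intersection and difference (relative complement).
With absolute complement as well, we obtain $O(nL+n^2h)$, where $h$ is the nesting depth of stars over complements (Theorem~\ref{theo:complexity}).
So the bound is quadratic whenever $h$ is bounded.
As a function of $L$ alone, it cannot be lowered without improving Savitch's theorem (Theorem~\ref{theo:lower}).

The saving comes from the treatment of nested stars.
Halving each iteration separately, as in \cite{BHST14}, costs about $n$ levels of recursion per star.
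We instead halve the derivation of a whole nest of stars at once.
This pays off because such a derivation needs only exponentially many steps in the length of the program.
For regular programs, a pumping argument shows this.
Difference defeats that argument, and we replace it by one from linear algebra.

Section~\ref{sec:logic} presents the logic.
Section~\ref{sec:starfree} gives the calculus for its star-free fragment.
Section~\ref{sec:short} bounds the size of derivations, and Section~\ref{sec:full} turns this bound into rules for the star.
Section~\ref{sec:procedure} contains the decision procedure, and Section~\ref{sec:conclusion} discusses related work and open questions.\footnote{The proofs are collected in the appendix.}

\section{Dynamic Logic of Propositional Assignments, Extended}
\label{sec:logic}

\subsection{Syntax}

Let $\Props$ be a countably infinite set of variables.
The formulas and programs of \dlpax{} are given by:
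\begin{align*}
\phi &::= p \mid \top \mid \lnot\phi \mid \phi\land\phi \mid \dia{\pi}\phi\\
\pi &::= \alpha \mid \phi? \mid \pi;\pi \mid \pi\cup\pi \mid \pi^* \mid \pi^\smile \mid \pi\cap\pi \mid \pi\setminus\pi \mid \overline{\pi}
\end{align*}
Here $p\in\Props$, and an \emph{assignment} $\alpha$ maps a finite non-empty set $\dom(\alpha)\subseteq\Props$ to formulas.
The assignments ${+}p$ and ${-}p$ map $p$ to $\top$ and to $\lnot\top$, respectively.
Plain \dlpa{} assigns only these two formulas and lacks the last four program connectives.
As usual, $[\pi]\phi$ stands for $\lnot\dia{\pi}\lnot\phi$.

An \emph{expression} is a formula or a program, and a \emph{star} is a program of the form $\pi^*$.
By a subexpression we always mean an occurrence.
The immediate subexpressions of $\alpha$ are the formulas $\alpha(p)$.
The \emph{length} $\len(e)$ counts the occurrences of variables, of $\top$ and of connectives in $e$.
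In particular, $\len(\alpha)=\sum_{p\in\dom(\alpha)}(1+\len(\alpha(p)))$.
On plain \dlpa, this is within a constant factor of the length used in \cite{dLH14}.

A program is \emph{local} if complement occurs in it only inside tests and assignments.
Let $h(e)$ be the maximum of $h$ over the immediate subexpressions of $e$ (zero if there are none), plus one if $e$ is a star that is not local.
Thus $h(e)=0$ whenever no complement lies in the scope of a star.

Throughout, $\phi_0$ is the input formula, $\Props_0$ is the set of its variables, and
\[
L=\len(\phi_0),\qquad n=\max(1,|\Props_0|),\qquad h=h(\phi_0).
\]
Both $n$ and $h$ are at most $L$.
In complexity statements, the variables of $\phi_0$ are numbered consecutively, a valuation is given by its restriction to $\Props_0$, and the input tape is read-only.

\subsection{Semantics}

A \emph{valuation} is a subset of $\Props$.
We have $V\models p$ iff $p\in V$, and the Boolean connectives are classical.
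We have $V\models\dia{\pi}\phi$ iff $V'\models\phi$ for some $V'$ with $(V,V')\in\sem{\pi}$.
The relations $\sem{\pi}$ are given in Table~\ref{tab:sem}, where
\[
V^\alpha=(V\setminus\dom(\alpha))\cup\set{p\in\dom(\alpha):V\models\alpha(p)}.
\]

\begin{table}
\[
\begin{aligned}[t]
\sem{\alpha}&=\set{(U,V):V=U^\alpha}\\
\sem{\phi?}&=\set{(V,V):V\models\phi}\\
\sem{\pi_1;\pi_2}&=\sem{\pi_1}\circ\sem{\pi_2}\\
\sem{\pi_1\cup\pi_2}&=\sem{\pi_1}\cup\sem{\pi_2}\\
\sem{\pi^*}&=\textstyle\bigcup_{k\ge0}\sem{\pi}^k
\end{aligned}
\qquad
\begin{aligned}[t]
\sem{\pi^\smile}&=\set{(U,V):(V,U)\in\sem{\pi}}\\
\sem{\pi_1\cap\pi_2}&=\sem{\pi_1}\cap\sem{\pi_2}\\
\sem{\pi_1\setminus\pi_2}&=\sem{\pi_1}\setminus\sem{\pi_2}\\
\sem{\overline{\pi}}&=\set{(U,V):(U,V)\notin\sem{\pi}}
\end{aligned}
\]
\caption{Interpretation of programs}
\label{tab:sem}
\end{table}

A complemented program can change variables that do not occur in it.
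Two spare variables suffice to account for this.
Let $Q=\Props_0\cup\set{q_1,q_2}$, where $q_1,q_2\notin\Props_0$ are distinct.
Write $\models_Q$ for the semantics in which all valuations range over the subsets of $Q$.

\begin{lemma}[Finite Vocabulary]
\label{lem:vocab}
For every $V\subseteq\Props$, we have $V\models\phi_0$ iff $V\cap\Props_0\models_Q\phi_0$.
\end{lemma}

From now on, the subexpressions of $\phi_0$ are interpreted over the subsets of $Q$, and we drop the index.
A valuation then takes at most $n+2$ bits.

For a local program $\pi$, the set $\wri(\pi)$ of \emph{written variables} is defined by:
\[
\begin{aligned}[t]
\wri(\alpha)&=\dom(\alpha)\\
\wri(\phi?)&=\emptyset\\
\wri(\pi^*)=\wri(\pi^\smile)&=\wri(\pi)
\end{aligned}
\qquad
\begin{aligned}[t]
\wri(\pi_1;\pi_2)=\wri(\pi_1\cup\pi_2)&=\wri(\pi_1)\cup\wri(\pi_2)\\
\wri(\pi_1\cap\pi_2)&=\wri(\pi_1)\cap\wri(\pi_2)\\
\wri(\pi_1\setminus\pi_2)&=\wri(\pi_1)
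\end{aligned}
\]
The next lemma follows by a direct induction on $\pi$.
The symbol $\sd$ denotes symmetric difference.

\begin{lemma}
\label{lem:frame}
Let $\pi$ be local.
Every variable in $\wri(\pi)$ occurs in $\pi$, and $U\sd V\subseteq\wri(\pi)$ for all $(U,V)\in\sem{\pi}$.
\end{lemma}

\subsection{Existing Proof Methods}

The tableaux of \cite{dLH14} label formulas with sequences of assignments and unfold a star one iteration at a time.
Their branches may be infinite, which is why labels have to be stored and compared.

The algorithm of \cite{BHST14} decides whether $(U,V)\in\sem{\pi}$ by recursion on $\pi$, and applies Savitch's halving technique \cite{Savitch70} at every star.
Its recursion depth is at most $2nL$ \cite[Claim~2]{BHST14}, and each call stores a constant number of $n$-bit strings.
With Lemma~\ref{lem:vocab}, that algorithm can also be adapted to the new connectives.
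So membership in PSPACE is not the main difficulty.
Our concern is to remove the factor $n$ from the depth.

A third method computes the full table of every subexpression, as is done for \pdl{} and its extensions over explicit models \cite{Lange06}.
We use it only when $n$ is very small.

\begin{proposition}
\label{pro:tables}
The set of all $V\subseteq Q$ that satisfy $\phi_0$ can be computed in deterministic space $O(n\,4^n\log(2L))$.
\end{proposition}

\section{A Tableaux Method for Star-Free \dlpax}
\label{sec:starfree}

Our labels are valuations.
A \emph{statement} is a \emph{labelled formula} $U:\phi$ or a \emph{transition} $\trans{U}{\pi}{V}$, where $U,V\subseteq Q$ and $\phi,\pi$ are subexpressions of $\phi_0$.
The first is \emph{about} $\phi$, and is \emph{true} iff $U\models\phi$.
The second is about $\pi$, and is true iff $(U,V)\in\sem{\pi}$.

A \emph{signed statement} has the form $\sT s$ or $\sF s$.
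We call $\sT s$ \emph{correct} if $s$ is true, and $\sF s$ correct if $s$ is false.
Changing the sign of $t$ gives $t^\circ$.

A \emph{step} consists of a transition, called its \emph{conclusion}, a list of at most two transitions, called its \emph{premises}, and a set of signed statements, called its \emph{side conditions}.
Table~\ref{tab:steps} lists all steps.
Its last four rows are needed only from Section~\ref{sec:short} on.
A step is \emph{enabled} if its side conditions are correct.

\begin{table}
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{conclusion}&\text{premises}&\text{side conditions}\\
\hline
\trans{U}{\alpha}{V},\ \ U\sd V\subseteq\dom(\alpha)&&\sT(U:\alpha(p))\text{ for }p\in\dom(\alpha)\cap V,\\
&&\sF(U:\alpha(p))\text{ for }p\in\dom(\alpha)\setminus V\\
\trans{U}{\phi?}{U}&&\sT(U:\phi)\\
\trans{U}{\pi_1;\pi_2}{V}&\trans{U}{\pi_1}{W},\ \trans{W}{\pi_2}{V}\\
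\trans{U}{\pi_1\cup\pi_2}{V}&\trans{U}{\pi_i}{V}\\
\trans{U}{\pi^\smile}{V}&\trans{V}{\pi}{U}\\
\trans{U}{\pi_1\cap\pi_2}{V}&&\sT(\trans{U}{\pi_1}{V}),\ \sT(\trans{U}{\pi_2}{V})\\
\trans{U}{\pi_1\setminus\pi_2}{V}&\trans{U}{\pi_1}{V}&\sF(\trans{U}{\pi_2}{V})\\
\trans{U}{\overline{\pi}}{V}&&\sF(\trans{U}{\pi}{V})\\
\hline
\trans{U}{\pi^*}{U}\\
\trans{U}{\pi^*}{V},\ \ \pi\text{ local}&\trans{U}{\pi}{V}\\
\trans{U}{\pi^*}{V},\ \ \pi\text{ not local}&&\sT(\trans{U}{\pi}{V})\\
\trans{U}{\pi^*}{V}&\trans{U}{\pi^*}{W},\ \trans{W}{\pi^*}{V}
\end{array}
\]
\caption{Steps, for all $U,V,W\subseteq Q$ and $i\in\set{1,2}$}
\label{tab:steps}
\end{table}

Comparing Tables~\ref{tab:sem} and~\ref{tab:steps} row by row gives the following.

\begin{lemma}
\label{lem:steps}
An enabled step with true premises has a true conclusion.
Conversely, every true transition that is not about a star is the conclusion of an enabled step with true premises.
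\end{lemma}

Each statement has a list of \emph{alternatives}.
An alternative is a set of signed statements, and describes one way for the statement to be true.

\begin{definition}[Alternatives]
\label{def:alt}
\begin{enumerate}
\item $U:\top$ has the single alternative $\emptyset$. So does $U:p$ if $p\in U$. If $p\notin U$, then $U:p$ has no alternative.
\item $U:\lnot\phi$ has the single alternative $\set{\sF(U:\phi)}$.
\item $U:\phi\land\psi$ has the single alternative $\set{\sT(U:\phi),\sT(U:\psi)}$.
\item $U:\dia{\pi}\phi$ has the alternative $\set{\sT(\trans{U}{\pi}{V}),\sT(V:\phi)}$ for each $V\subseteq Q$.
\item A transition $g$ that is not about a star has one alternative for each step with conclusion $g$. It consists of the side conditions and of the premises signed with $\mathsf{T}$.
\end{enumerate}
\end{definition}

\begin{definition}[Tableau]
\label{def:tableau}
A branch is a set of signed statements.
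A tableau for $(V,\phi_0)$ is a set of branches obtained from the single branch $\set{\sT(V\cap\Props_0:\phi_0)}$ by finitely many applications of these rules:
\begin{description}
\item[(RT)] Suppose that $\sT s\in b$, that $s$ has an alternative, and that no alternative of $s$ is contained in $b$.
Replace $b$ by the branches $b\cup A$, for all alternatives $A$ of $s$.
\item[(RF)] Suppose that $\sF s\in b$, that $A\neq\emptyset$ is an alternative of $s$, and that $t^\circ\notin b$ for all $t\in A$.
Replace $b$ by the branches $b\cup\set{t^\circ}$, for all $t\in A$.
\end{description}
A branch is closed if it contains some $\sT s$ where $s$ has no alternative, or some $\sF s$ where $\emptyset$ is an alternative of $s$.
Otherwise it is open.
A tableau is closed if it has no open branch, and saturated if no rule applies to any of its open branches.
\end{definition}

Closure depends on a single member of a branch.
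This will let us examine the members one at a time.

\begin{example}
Take $V=\emptyset$ and $\phi_0=\dia{({+}p\cup{-}p)\setminus\top?}\lnot p$.
Rule RT creates a branch for each $W\subseteq\set{p,q_1,q_2}$, and two more applications add to it
\[
\sF(W:p),\qquad\sT(\trans{\emptyset}{{+}p\cup{-}p}{W}),\qquad\sF(\trans{\emptyset}{\top?}{W}).
\]
If $p\in W$, the first of these closes the branch.
If $W$ contains $q_1$ or $q_2$, the second splits it into two closed branches, since neither assignment has a step from $\emptyset$ to $W$.
If $W=\emptyset$, rule RF applied to the third adds $\sF(\emptyset:\top)$, which closes it.
So the tableau is closed, and indeed $V\not\models\phi_0$.
\end{example}

\section{Short Derivations}
\label{sec:short}

A \emph{derivation} of a transition $g$ is a finite tree of transitions with root $g$, in which each node is the conclusion of a chosen enabled step whose premises are its children.
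A \emph{derivation of $g$ from $g'$} is defined in the same way, except that exactly one leaf, labelled $g'$, is an assumption and carries no step.
The \emph{size} of a derivation is its number of steps.
By Lemma~\ref{lem:steps}, a transition that has a derivation is true.

\begin{definition}[Skeleton]
The skeleton of a local program $\pi$ is the least set of subexpressions that contains $\pi$ and is closed under taking the arguments of composition, union, star and converse, and the left argument of difference.
The assignments, tests and intersections in the skeleton are its leaves.
The side expressions of $\pi$ are the immediate subexpressions of these leaves and the right arguments of the differences in the skeleton.

The skeleton of a star $\pi^*$ that is not local is $\set{\pi^*}$, and its only side expression is $\pi$.
\end{definition}

Let $\tau$ be a star.
A \emph{$\tau$-transition} is a transition about a member of the skeleton of $\tau$, and a \emph{$\tau$-step} is a step whose conclusion is a $\tau$-transition.
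The premises of a $\tau$-step are again $\tau$-transitions, and its side conditions are about side expressions of $\tau$.
Every star has at least one side expression, and distinct side expressions do not overlap.

\begin{definition}[Budget]
For a local program $\pi$, let $\sigma(\pi)$ be the size of its skeleton.
Let $z(\pi)$ be the sum of $|\wri(\rho_1)\cap\wri(\rho_2)|$ over all differences $\rho_1\setminus\rho_2$ in that skeleton.
The budget of a star $\tau$ is
\[
\kappa(\tau)=
\begin{cases}
|\wri(\tau)|+z(\tau)+3\sigma(\tau)+2&\text{if $\tau$ is local,}\\
n+3&\text{otherwise.}
\end{cases}
\]
\end{definition}

The method rests on the next lemma.

\begin{lemma}[Short Derivations]
\label{lem:short}
Every true transition about a star $\tau$ has a derivation of size less than $2^{\kappa(\tau)}$.
\end{lemma}

Without difference, one can shorten an execution by deleting the part between two visits to the same program point with the same valuation.
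Now suppose that the point lies in $\pi$, within a subprogram $\pi\setminus\top?$ that is executed many times.
The deletion may join the start of one run of $\pi$ to the end of another.
If these two valuations coincide, the result is no longer an execution.
Remembering the start valuation would repair the argument, but would add up to $n$ to the budget for each nested difference.

Our proof counts executions with weights instead.
If $\nu$ numbers the valuations, then $(\nu(U)-\nu(V))^2$ is positive when $U\neq V$ and zero otherwise.
As a matrix in $U$ and $V$, this weight has rank at most three, whatever the number of variables.
So the condition $U\neq V$ only triples the dimension of a weighted automaton, and that dimension bounds the length of a shortest execution of positive weight.

The second ingredient is that the budget of a local star can be charged to symbols outside any one of its side expressions.

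\begin{lemma}[Charging]
\label{lem:charge}
If $\tau$ is a local star and $e$ is a side expression of $\tau$, then $\kappa(\tau)\le8(\len(\tau)-\len(e))$.
\end{lemma}

\section{A Tableaux Method for Full \dlpax}
\label{sec:full}

We add \emph{auxiliary statements} $D^\tau_k(g)$ and $D^\tau_k(g\mid g')$, where $\tau$ is a star in $\phi_0$, $0\le k\le\kappa(\tau)$, and $g,g'$ are $\tau$-transitions.
Informally, they say that $k$ rounds of halving verify a derivation of $g$, or a derivation of $g$ from $g'$.

\begin{definition}[Alternatives for the Star]
\label{def:altstar}
Below, $(v;v_1,\dots,v_j;S)$ ranges over all $\tau$-steps, with conclusion $v$, premises $v_1,\dots,v_j$ and side conditions $S$, where $0\le j\le 2$.
\begin{enumerate}
\item A transition $g$ about a star $\tau$ has the single alternative $\set{\sT D^\tau_{\kappa(\tau)}(g)}$.
\item $D^\tau_0(g)$ has no alternative. For $k\ge1$, $D^\tau_k(g)$ has, for each $\tau$-step, the alternative
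\[
\set{\sT D^\tau_{k-1}(g\mid v),\ \sT D^\tau_{k-1}(v_1),\dots,\sT D^\tau_{k-1}(v_j)}\cup S.
\]
\item $D^\tau_k(g\mid g')$ has the alternative $\emptyset$ if $g=g'$. For $k\ge1$ it also has, for each $\tau$-step and each $i\in\set{1,\dots,j}$, the alternative
\[
\set{\sT D^\tau_{k-1}(g\mid v),\ \sT D^\tau_{k-1}(v_i\mid g')}\cup\set{\sT D^\tau_k(v_l):l\neq i}\cup S.
\]
\end{enumerate}
\end{definition}

The rules and the closure condition remain those of Definition~\ref{def:tableau}.
The calculus is analytic in the sense that it mentions only subexpressions of $\phi_0$, although it branches over intermediate valuations.
Observe that the stars inside the skeleton of $\tau$ do not open budgets of their own: they all share that of $\tau$.

\begin{example}
Let $\tau=({+}p\cup{-}p)^*$.
On the valuation $\set{p,q}$ and the formula $\dia{\tau}\lnot q$, the calculus of \cite{dLH14} produces infinite branches.
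Here $|\wri(\tau)|=1$, $z(\tau)=0$ and $\sigma(\tau)=4$.
So a transition $g$ about $\tau$ is reduced to $D^\tau_{15}(g)$, and the index then counts down.
\end{example}

Give $D^\tau_k(g)$ the \emph{level} $2k$, and $D^\tau_k(g\mid g')$ the level $2k+1$.
The alternatives of an auxiliary statement contain only side conditions and auxiliary statements of lower level.
We can therefore define, by recursion on the level, that an auxiliary statement is \emph{true} iff it has an alternative whose members are all correct.

A \emph{thread} is a sequence of statements, each of which occurs, with some sign, in an alternative of the preceding one.
Threads are the chains of dependencies inside a branch.

\begin{theorem}[Depth]
\label{theo:depth}
A thread that starts with a statement about an expression $e$ has at most $18\len(e)+(2n+8)\,h(e)$ members.
\end{theorem}

Thus, for $h=0$, threads have linear length, just as in the star-free fragment.
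The correctness of the calculus follows from the next lemma.

\begin{lemma}[Adequacy]
\label{lem:adequacy}
A statement is true iff it has an alternative whose members are all correct.
\end{lemma}

\begin{theorem}[Soundness]
\label{theo:sound}
Whenever $V\models\phi_0$, every tableau for $(V,\phi_0)$ has an open branch.
\end{theorem}

\begin{theorem}[Termination and Completeness]
\label{theo:complete}
Every sequence of rule applications is finite.
Whenever $V\not\models\phi_0$, every saturated tableau for $(V,\phi_0)$ is closed.
\end{theorem}

\section{A Polynomial-Space Procedure for Full \dlpax}
\label{sec:procedure}

A branch may contain exponentially many statements, but it never has to be stored.
The function in Table~\ref{tab:alg} keeps only the current thread.
By Theorem~\ref{theo:depth} it halts, and by Lemma~\ref{lem:adequacy} it returns the truth value of its argument.
Hence the call $\mathrm{holds}(V\cap\Props_0:\phi_0)$ decides whether $V\models\phi_0$.
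Equivalently, it decides whether the saturated tableaux for $(V,\phi_0)$ have an open branch.
For satisfiability, we try all $V\subseteq\Props_0$ in turn.

\begin{table}
\centering
\begin{tabular}{r@{:~~}l}
1&\textbf{function} $\mathrm{holds}(s)$\\
2&\quad\textbf{for each} alternative $A$ of $s$ \textbf{do}\\
3&\qquad $\mathit{ok}\leftarrow\textbf{true}$\\
4&\qquad\textbf{for each} $t\in A$ \textbf{do}\\
5&\qquad\quad $s'\leftarrow$ the statement signed in $t$\\
6&\qquad\quad\textbf{if} $\mathrm{holds}(s')$ disagrees with the sign of $t$ \textbf{then} $\mathit{ok}\leftarrow\textbf{false}$\\
7&\qquad\textbf{end for}\\
8&\qquad\textbf{if} $\mathit{ok}$ \textbf{then return true}\\
9&\quad\textbf{end for}\\
10&\quad\textbf{return false}
\end{tabular}
\medskip
\caption{Depth-first search of the tableau}
\label{tab:alg}
\end{table}

\begin{theorem}[Complexity]
\label{theo:complexity}
\begin{enumerate}
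\item The algorithm in Table~\ref{tab:alg} uses $O((L+nh)(n+\log L))$ bits.
\item Model checking and satisfiability for \dlpax{} are decidable in deterministic space $O(nL+n^2h)$.
In particular, space $O(nL)$ suffices when no complement lies in the scope of a star.
\item The variant of the algorithm that stores and reuses the result of every call runs in time $2^{O(n)}L^{O(1)}$.
\end{enumerate}
\end{theorem}

Since plain \dlpa{} is PSPACE-hard \cite{HLMT11}, both problems are PSPACE-complete for \dlpax.
This settles the question of \cite{dLH14} for assignments of formulas, converse, intersection and complement.
The last result explains why we do not expect an easy further improvement in terms of $L$.

\begin{theorem}[Conditional Optimality]
\label{theo:lower}
Consider model checking for the formulas $\dia{\pi^*}p$ of plain \dlpa{} with $\pi$ star-free.
\begin{enumerate}
\item If it is decidable in deterministic space $o(L^2)$, then, for every space-constructible $S(m)\ge m$, each language in $\mathrm{NSPACE}(S)$ is decidable in deterministic space $o(S^2)$.
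\item If it is decidable in deterministic time $2^{o(L)}$, then $\mathrm{NL}\neq\mathrm{P}$.
\end{enumerate}
\end{theorem}

\section{Discussion and Conclusion}
\label{sec:conclusion}

We have given a tableaux method for \dlpa{} that runs in polynomial space, and lowered the deterministic space bound from $O(n^2L)$ to $O(nL)$.
Assignments of formulas, converse, intersection and difference leave this bound unchanged.
So does complement, as long as $h=O(L/n)$.

\paragraph{Comparisons.}
The closest works are \cite{dLH14} and \cite{BHST14}.
Kupferman, Vardi and Wolper \cite{KVW00} obtain space-efficient model checkers for branching-time logics by applying Savitch's technique to each layer of an automaton.
Succinct programs with converse and intersection appear in \cite{CS17}.
Boudou, Herzig and Troquard \cite{BHT21} prove PSPACE membership for an extension with parallel composition by translating it into \dlpa.
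Saffidine and Herzig \cite{SH21} announced that \dlpa{} is no more succinct than quantified Boolean formulas.

Several of our tools are classical.
Definition~\ref{def:altstar} follows the technique of splitting a derivation tree at a balanced node, due to Lewis, Stearns and Hartmanis \cite{LSH65} and developed by Ruzzo \cite{Ruzzo80}.
The closure properties of weighted automata, and the bound on their first non-zero coefficient, go back to Sch\"utzenberger \cite{Sch61}.
That inequality is the support of a matrix of constant rank is known from communication complexity \cite{dW03}.
The reduction behind Theorem~\ref{theo:lower} is the one Bylander \cite{Bylander94} used for planning, and the second item parallels a result of Wehar on automata intersection \cite{Wehar14}.
Our contribution lies in Lemmas~\ref{lem:short} and~\ref{lem:charge} and in the calculus built on them.

\paragraph{Complement and Few Variables.}
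For unbounded $h$, our bound is cubic in $L$, and we do not know whether the term $n^2h$ can be removed.
Theorem~\ref{theo:lower} concerns formulas with $n=\Theta(L)$.
It does not show that $O(nL)$ is optimal when $n$ is much smaller than $L$.

\paragraph{Time and Space Together.}
The time bound in Theorem~\ref{theo:complexity} uses exponential memory.
We do not obtain time $2^{O(L)}$ and polynomial space simultaneously.
By the reduction in the proof of Theorem~\ref{theo:lower}, doing so would give such a simulation for all of nondeterministic linear space.

\appendix
\section{Proofs}

\proofof{Lemma~\ref{lem:vocab} (Finite Vocabulary)}

\begin{proof}
Call $U\setminus\Props_0$ the \emph{remainder} of $U$.
Say that a pair $(U,V)$ of subsets of $\Props$ \emph{matches} a pair $(U',V')$ of subsets of $Q$ if:
\begin{itemize}
\item $U\cap\Props_0=U'\cap\Props_0$ and $V\cap\Props_0=V'\cap\Props_0$, and
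\item $U$ and $V$ have the same remainder iff $U'$ and $V'$ do.
\end{itemize}

Matching pairs have the usual three-pebble extension property: for each $W\subseteq\Props$ there is $W'\subseteq Q$ such that $(U,W)$ matches $(U',W')$ and $(W,V)$ matches $(W',V')$.
To see this, let $W'$ agree with $W$ on $\Props_0$.
If $W$ has the remainder of $U$, give $W'$ that of $U'$.
Otherwise, if $W$ has the remainder of $V$, give $W'$ that of $V'$.
Otherwise, give $W'$ a remainder different from those of $U'$ and $V'$.
This only requires three distinct remainders, which exist on both sides.
So the property also holds in the other direction.

We show two claims by simultaneous induction on the subexpressions of $\phi_0$.
First, a formula has the same truth value at $U\subseteq\Props$ and at $U'\subseteq Q$, in the respective semantics, whenever they agree on $\Props_0$.
Second, a program relates a pair in the first semantics iff it relates any matching pair in the second.

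An assignment or a test relates $U$ to $V$ iff their remainders are equal and a condition on $U\cap\Props_0$ and $V\cap\Props_0$ holds.
By the first claim for its immediate subexpressions, this condition is the same on both sides.
Variables, $\top$, converse and all Boolean connectives on formulas and programs are immediate.
By the extension property, the second claim is preserved under composition of relations.
It also holds for the identity relation.
So it passes from $\sem{\pi}$ to all powers of $\sem{\pi}$, and hence to $\sem{\pi^*}$.

Finally, consider $\dia{\pi}\phi$.
The pair $(U,U)$ matches $(U',U')$, so the extension property turns a witness $W$ on either side into a witness on the other.
\qed
\end{proof}

\proofof{Proposition~\ref{pro:tables}}

\begin{proof}
The interpretation of a subexpression is a table of at most $4^{n+2}$ bits.
It can be computed from the tables of the immediate subexpressions with a constant number of further tables, using Warshall's algorithm for the star.

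Evaluate the syntax tree bottom-up, always treating a longest immediate subexpression first.
An ancestor of the current node holds finished tables only if the current node lies outside its first child in this order.
In that case, the child containing the current node has at most half the length of the ancestor.
So at most $\log_2L$ ancestors hold tables, and each node needs at most $\max(n,2)$ argument tables.
The position in the traversal is a single pointer, from which the next position can be computed in logarithmic space.
\qed
\end{proof}

\proofof{Lemma~\ref{lem:short} (Short Derivations)}

\begin{proof}
Let $\trans{U_0}{\tau}{V_0}$ be true.
Suppose first that $\tau=\pi^*$ is not local.
A shortest $\sem{\pi}$-path from $U_0$ to $V_0$ has $j<2^{n+2}$ edges.
It gives a derivation of size $1$ if $j=0$, and of size $2j-1$ otherwise.
Both are less than $2^{n+3}$.

Now let $\tau$ be local.
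Put $X=\set{U\subseteq Q:U\sd U_0\subseteq\wri(\tau)}$, so that $|X|=2^{|\wri(\tau)|}$.
Every $\rho$ in the skeleton of $\tau$ is local and satisfies $\wri(\rho)\subseteq\wri(\tau)$.
By Lemma~\ref{lem:frame}, if one component of a pair in $\sem{\rho}$ lies in $X$, then so does the other.
In particular, $V_0\in X$.

\medskip\noindent\emph{Step 1: matrix series.}
Consider $X\times X$ matrices of formal power series in $x$.
Say that such a matrix $G$ \emph{has dimension at most $d$} if
\[
G=xB(I-xM)^{-1}C=\sum_{m\ge1}x^mBM^{m-1}C
\]
for rational matrices $B$, $M$ and $C$, where $M$ is square of order at most $d$.
Let $G,G_1,G_2$ have dimension at most $d,d_1,d_2$, with matrices indexed accordingly.
Then:
\begin{enumerate}
\item[(a)] For a rational matrix $A$, the series $xA$ has dimension at most $|X|$.
Take $B=I$, $M=0$ and $C=A$.
\item[(b)] The transpose $G^{\mathrm t}$ has dimension at most $d$.
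Take $C^{\mathrm t}$, $M^{\mathrm t}$ and $B^{\mathrm t}$.
\item[(c)] $G_1+G_2$ and $G_1G_2$ have dimension at most $d_1+d_2$.
Take, respectively,
\[
\begin{pmatrix}B_1&B_2\end{pmatrix},
\begin{pmatrix}M_1&0\\0&M_2\end{pmatrix},
\begin{pmatrix}C_1\\C_2\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}B_1&0\end{pmatrix},
\begin{pmatrix}M_1&C_1B_2\\0&M_2\end{pmatrix},
\begin{pmatrix}0\\C_2\end{pmatrix}.
\]
\item[(d)] $G^+=\sum_{j\ge1}G^j$ has dimension at most $d$.
Replace $M$ by $M+CB$.
Indeed, with $N=(I-xM)^{-1}$ we have $(I-xM-xCB)^{-1}=\sum_{j\ge0}N(xCBN)^j$.
Multiplying by $xB$ on the left and by $C$ on the right gives $\sum_{j\ge0}(xBNC)^{j+1}$.
\item[(e)] If $H$ is a rational matrix of rank at most $r$, then the entrywise product $H\odot G$ has dimension at most $rd$.
Write $H=\sum_{i=1}^ra_ib_i^{\mathrm t}$.
Then $H\odot G=\sum_{i=1}^r\diag(a_i)\,G\,\diag(b_i)$.
Each summand has dimension at most $d$, because the diagonal matrices can be absorbed into $B$ and $C$.
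Now apply (c).
\end{enumerate}

\noindent\emph{Step 2: a weight for each difference.}
Let $\rho=\rho_1\setminus\rho_2$ be in the skeleton, and put $Z=\wri(\rho_1)\cap\wri(\rho_2)$.
Fix an injection $\nu$ from the subsets of $Q$ into the integers.
For $U,V\in X$, let $\chi(U,V)$ be $0$ if $\bigl((U\cap Z)\cup(V\setminus Z),\,V\bigr)\in\sem{\rho_2}$, and $1$ otherwise.
Define
\[
H_\rho(U,V)=\bigl(\nu(U\setminus Z)-\nu(V\setminus Z)\bigr)^2+\chi(U,V).
\]
The entries of $H_\rho$ are non-negative integers.
Expanding the square shows that the first summand has rank at most $3$.
Row $U$ of $\chi$ depends only on $U\cap Z$, so $\chi$ has rank at most $2^{|Z|}$.
Hence $H_\rho$ has rank at most $3+2^{|Z|}\le2^{|Z|+2}$.

We claim that, for $U,V\in X$ with $(U,V)\in\sem{\rho_1}$,
\begin{equation}
\label{eq:filter}
H_\rho(U,V)>0\quad\text{iff}\quad(U,V)\notin\sem{\rho_2}.
\end{equation}
If $U\setminus Z=V\setminus Z$, the square vanishes and $(U\cap Z)\cup(V\setminus Z)=U$.
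So \eqref{eq:filter} holds by the definition of $\chi$.
Otherwise, $U$ and $V$ differ on some $p\notin Z$, and the square is positive.
Lemma~\ref{lem:frame} gives $p\in\wri(\rho_1)$, hence $p\notin\wri(\rho_2)$.
By the same lemma, $(U,V)\notin\sem{\rho_2}$.
So both sides of \eqref{eq:filter} hold.

\medskip\noindent\emph{Step 3: a series for each program.}
For a leaf $\rho$ of the skeleton, let $G_\rho=xA_\rho$, where $A_\rho$ is the $0$--$1$ matrix of $\sem{\rho}$ restricted to $X$.
For the other members of the skeleton, let
\begin{gather*}
G_{\rho_1\cup\rho_2}=G_{\rho_1}+G_{\rho_2},\qquad
G_{\rho_1;\rho_2}=G_{\rho_1}G_{\rho_2},\qquad
G_{\rho_1^\smile}=G_{\rho_1}^{\mathrm t},\\
G_{\rho_1^*}=(xI+G_{\rho_1})^+,\qquad
G_{\rho_1\setminus\rho_2}=H_{\rho_1\setminus\rho_2}\odot G_{\rho_1}.
\end{gather*}
All these series have non-negative coefficients and no constant term.
Let $\delta(\rho)$ be the number of differences in the skeleton of $\rho$.
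We prove by induction on $\rho$ that, for all $U,V\in X$:
\begin{enumerate}
\item[(i)] If $(U,V)\in\sem{\rho}$, then $G_\rho(U,V)\neq0$.
\item[(ii)] If $x^m$ has a non-zero coefficient in $G_\rho(U,V)$, then $\trans{U}{\rho}{V}$ has a derivation of size at most $2m\,\sigma(\rho)$.
\item[(iii)] $G_\rho$ has dimension at most $|X|\,\sigma(\rho)\,2^{z(\rho)+2\delta(\rho)}$.
\end{enumerate}

Claim (i) is clear for leaves and for converse.
For union, composition and star, it holds because all intermediate valuations lie in $X$ and non-negative coefficients cannot cancel.
For difference, it follows from \eqref{eq:filter}.

For (ii), note that $m\ge1$.
The cases are as follows.
\begin{itemize}
\item At a leaf, the transition is true. By Lemma~\ref{lem:steps} it is the conclusion of an enabled step, and that step has no premises.
\item For union and converse, add one step to the derivation given by the induction hypothesis.
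\item For $\rho_1;\rho_2$, there are $W\in X$ and $m_1+m_2=m$ such that $x^{m_1}$ occurs in $G_{\rho_1}(U,W)$ and $x^{m_2}$ occurs in $G_{\rho_2}(W,V)$.
This gives a derivation of size at most $1+2m_1\sigma(\rho_1)+2m_2\sigma(\rho_2)\le2m\,\sigma(\rho)$.
\item For $\rho_1\setminus\rho_2$, the monomial $x^m$ occurs in $G_{\rho_1}(U,V)$, and $H_\rho(U,V)>0$.
So $\trans{U}{\rho_1}{V}$ has a derivation of size at most $2m\,\sigma(\rho_1)$, and in particular is true.
By \eqref{eq:filter}, the step for difference is enabled, and we add it.
\item For $\rho=\rho_1^*$, there are $U=W_0,\dots,W_j=V$ and $m=m_1+\dots+m_j$, with $1\le j\le m$, such that $x^{m_i}$ occurs in $(xI+G_{\rho_1})(W_{i-1},W_i)$ for each $i$.
So either $W_{i-1}=W_i$, or $x^{m_i}$ occurs in $G_{\rho_1}(W_{i-1},W_i)$.
In both cases, $\trans{W_{i-1}}{\rho}{W_i}$ has a derivation of size at most $1+2m_i\sigma(\rho_1)$.
Joining these derivations takes $j-1$ further steps.
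The total is less than $2j+2m\,\sigma(\rho_1)\le2m\,\sigma(\rho)$.
\end{itemize}

Claim (iii) follows from Step~1.
Leaves have dimension at most $|X|$.
Union and composition add dimensions, converse preserves the dimension, and star adds $|X|$.
A difference multiplies the dimension by at most $2^{|Z|+2}$, while it increases $z$ by $|Z|$ and $\delta$ by one.

\medskip\noindent\emph{Step 4: conclusion.}
Write $\sigma=\sigma(\tau)$, and let $d$ be the bound in (iii) for $\tau$.
Write $G_\tau=\sum_{m\ge1}x^mBM^{m-1}C$ with $M$ of order at most $d$.
By the Cayley--Hamilton theorem, every power of $M$ is a linear combination of $M^0,\dots,M^{d-1}$.
So if the coefficients of $x,\dots,x^d$ in $G_\tau(U_0,V_0)$ were all zero, this entry would be zero, contrary to (i).
Hence (ii) applies with some $m\le d$.
Since $\delta(\tau)\le\sigma$ and $2\sigma^2<2^{\sigma+2}$, the resulting derivation has size at most
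\[
2d\sigma\le2\sigma^2\,2^{|\wri(\tau)|+z(\tau)+2\sigma}<2^{\kappa(\tau)}.
\]
This is the required bound.
\qed
\end{proof}

\proofof{Lemma~\ref{lem:charge} (Charging)}

\begin{proof}
Let $\Delta=\len(\tau)-\len(e)\ge1$ be the number of symbols of $\tau$ outside $e$.

Each member of the skeleton has a symbol of its own outside $e$.
This is its main connective or, for an assignment, a variable of its domain.
Hence $\sigma(\tau)\le\Delta$.

Let $p\in\wri(\tau)$.
Then $p\in\wri(\rho)$ for some leaf $\rho$ of the skeleton.
If $\rho$ does not contain $e$, then the two do not overlap, and $p$ occurs outside $e$ by Lemma~\ref{lem:frame}.
Otherwise, $e$ is an immediate subexpression of $\rho$.
Here $\rho$ is not a test, because tests write nothing.
If $\rho$ is an assignment, then $p$ occurs in its domain, which lies outside $e$.
If $\rho$ is an intersection, then $p$ is written by both arguments, and so occurs in the one that is not $e$.
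Thus $|\wri(\tau)|\le\Delta$.

Finally, consider the differences $\rho_1\setminus\rho_2$ in the skeleton.
Each one with $\rho_2\neq e$ contributes at most $\len(\rho_2)$ to $z(\tau)$.
These right arguments overlap neither each other nor $e$, so together they contribute at most $\Delta$.
At most one difference has $\rho_2=e$, and it contributes at most $\len(\rho_1)\le\Delta$.
Hence $z(\tau)\le2\Delta$.

Altogether, $\kappa(\tau)\le\Delta+2\Delta+3\Delta+2\le8\Delta$.
\qed
\end{proof}

\proofof{Theorem~\ref{theo:depth} (Depth)}

\begin{proof}
We use induction on $\len(e)$, and note that $h$ does not increase when passing to a subexpression.
If $e$ is not a star, the second member of the thread, if there is one, is about an immediate subexpression of $e$.
The claim then follows from the induction hypothesis.

Let $e$ be a star $\tau$.
After its first member, the thread passes through auxiliary statements with superscript $\tau$.
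Their levels decrease strictly from $2\kappa(\tau)$, so there are at most $2\kappa(\tau)+1$ of them.
The thread then ends, or continues with a statement about a side expression of $\tau$.
In both cases, for some side expression $e'$ of $\tau$, its length is at most
\[
2\kappa(\tau)+2+18\len(e')+(2n+8)\,h(e').
\]
If $\tau$ is local, then $2\kappa(\tau)+2\le18(\len(\tau)-\len(e'))$ by Lemma~\ref{lem:charge}.
Otherwise, $2\kappa(\tau)+2=2n+8$ and $h(e')=h(\tau)-1$.
The bound follows in either case.
\qed
\end{proof}

\proofof{Lemma~\ref{lem:adequacy} (Adequacy)}

\begin{proof}
For labelled formulas, the claim restates the truth conditions.
For transitions that are not about a star, it is Lemma~\ref{lem:steps}.
For auxiliary statements, it is the definition of their truth.
It remains to show that a transition $g$ about a star $\tau$ is true iff $D^\tau_{\kappa(\tau)}(g)$ is true.
We drop the superscript.
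By Lemma~\ref{lem:short}, it suffices to prove the following for all $\tau$-transitions $g,g'$ and all $k\le\kappa(\tau)$.
\begin{enumerate}
\item[(A)] If $D_k(g)$ is true, then $g$ is true.
If $D_k(g\mid g')$ and $g'$ are true, then $g$ is true.
\item[(B)] If $g$ has a derivation of size less than $2^k$, then $D_k(g)$ is true.
If $g$ has a derivation from $g'$ of size less than $2^k$, then $D_k(g\mid g')$ is true.
\end{enumerate}
Both are proved by induction on the level.

For (A), take an alternative whose members are all correct.
If it is the empty alternative of $D_k(g\mid g')$, then $g=g'$.
Otherwise, it comes from a step with conclusion $v$, and this step is enabled.
The premises are true by the induction hypothesis, using the truth of $g'$ for the premise $v_i$ in the case of $D_k(g\mid g')$.
So $v$ is true by Lemma~\ref{lem:steps}.
Since $D_{k-1}(g\mid v)$ is true, so is $g$.

For (B), first take a derivation of $g$ of size $m<2^k$.
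Then $m\ge1$ and $k\ge1$, and all its steps are enabled $\tau$-steps.
Choose a deepest node $v$ whose subtree has more than $m/2$ steps.
Each premise of the step at $v$ has a derivation of size at most $m/2<2^{k-1}$.
Replacing the subtree of $v$ by the assumption $v$ leaves a derivation of $g$ from $v$ of size less than $m/2$.
By the induction hypothesis, the alternative of $D_k(g)$ given by the step at $v$ has only correct members.

Now take a derivation of $g$ from $g'$ of size $m<2^k$.
If $m=0$, then $g=g'$ and the empty alternative applies.
Otherwise $k\ge1$.
On the path from the root to the assumption, choose the deepest node $v$ whose subtree has more than $m/2$ steps.
This node is not the assumption, so it has a child $v_i$ on the path.
We obtain a derivation of $g$ from $v$ and a derivation of $v_i$ from $g'$, both of size at most $m/2<2^{k-1}$.
The other child of $v$, if there is one, has a derivation without assumption of size less than $2^k$.
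The corresponding auxiliary statements all have level at most $2k$.
By the induction hypothesis, the alternative of $D_k(g\mid g')$ given by the step at $v$ and by $i$ has only correct members.
\qed
\end{proof}

\proofof{Theorem~\ref{theo:sound} (Soundness)}

\begin{proof}
Call a branch correct if all its members are correct.
By Lemma~\ref{lem:vocab}, the initial branch is correct.
Suppose that a rule is applied to a correct branch $b$.
For RT, the statement $s$ is true, so by Lemma~\ref{lem:adequacy} some branch $b\cup A$ is correct.
For RF, the statement $s$ is false, so by the same lemma the chosen alternative has an incorrect member $t$.
Then $b\cup\set{t^\circ}$ is correct.
Thus every tableau has a correct branch.

A correct branch is open.
Indeed, by Lemma~\ref{lem:adequacy}, a statement without alternatives is false, and a statement with the alternative $\emptyset$ is true.
\qed
\end{proof}

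\proofof{Theorem~\ref{theo:complete} (Termination and Completeness)}

\begin{proof}
There are finitely many statements, and each rule replaces a branch by finitely many strictly larger ones.
Hence every sequence of rule applications is finite.

Let $b$ be an open branch of a saturated tableau.
We show that each member of $b$ is correct, by induction on the maximal length of a thread starting with its statement.
This length is finite by Theorem~\ref{theo:depth}, because every statement in $b$ lies on a thread from the initial statement.

If $\sT s\in b$, then $s$ has an alternative, because $b$ is open.
Since RT does not apply, some alternative of $s$ is contained in $b$.
Its members are correct by the induction hypothesis, so $s$ is true by Lemma~\ref{lem:adequacy}.

If $\sF s\in b$, then all alternatives of $s$ are non-empty, because $b$ is open.
Since RF does not apply, each of them contains some $t$ with $t^\circ\in b$.
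By the induction hypothesis, this $t$ is incorrect.
So $s$ is false by Lemma~\ref{lem:adequacy}.

In particular, $V\cap\Props_0:\phi_0$ is true, and Lemma~\ref{lem:vocab} gives $V\models\phi_0$.
\qed
\end{proof}

\proofof{Theorem~\ref{theo:complexity} (Complexity)}

\begin{proof}
\emph{Item 1.}
The arguments of the active calls form a thread.
By Theorem~\ref{theo:depth}, there are $O(L+nh)$ of them.

A statement is described by at most four valuations, three pointers into $\phi_0$, and an index $k$.
By Lemma~\ref{lem:charge}, $k\le\max(8L,n+3)$.
An alternative of a given statement is described by at most three valuations, one pointer and a constant number of bits.
A member of an alternative is described by its position, which is $O(n)$.
So each call keeps $O(n+\log L)$ bits, and runs through the alternatives by counting through their descriptions.

The remaining work is syntactic, and uses scratch space shared by all calls.
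Navigating in $\phi_0$ and testing locality or membership in a skeleton take $O(L)$ bits.
Whether $p\in\wri(\rho)$ is the value of a Boolean expression of size at most $L$, which can be evaluated with $O(L)$ bits.
Hence $\kappa(\tau)$ can be computed with $O(L)$ bits too.
The total is $O((L+nh)(n+\log L))$.

\emph{Item 2.}
If $8^n\ge L$, then $\log L=O(n)$, and Item~1 gives space $O(nL+n^2h)$ for model checking.
Satisfiability needs $n$ more bits to enumerate the subsets of $\Props_0$, which suffices by Lemma~\ref{lem:vocab}.
If $8^n<L$, then $4^n<L^{2/3}$.
Proposition~\ref{pro:tables} and Lemma~\ref{lem:vocab} then solve both problems in space $O(nL^{2/3}\log(2L))$, which is $O(nL)$.

\emph{Item 3.}
By the descriptions above, there are $2^{O(n)}L^{O(1)}$ statements.
Each has $2^{O(n)}L^{O(1)}$ alternatives with $O(n)$ members, and the syntactic work takes polynomial time.
When results are stored, each statement is expanded at most once.
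\qed
\end{proof}

\proofof{Theorem~\ref{theo:lower} (Conditional Optimality)}

\begin{proof}
Take a language in $\mathrm{NSPACE}(S)$, where $S(m)\ge m$.
It is accepted by a nondeterministic one-tape machine that uses only the cells $1,\dots,S(m)$ on inputs of length $m$, and that accepts by entering a state $q_f$ on cell~$1$.
Use a variable $a_{i,\gamma}$ for ``cell $i$ holds $\gamma$'', and a variable $b_{i,q}$ for ``the head is on cell $i$ and the state is $q$''.
Each configuration is then a valuation.

Let $\pi$ be the union of the programs
\[
(b_{i,q}\land a_{i,\gamma})?\,;\ {-}b_{i,q}\,;\ {-}a_{i,\gamma}\,;\ {+}a_{i,\gamma'}\,;\ {+}b_{i+d,q'}
\]
over all instructions $(q,\gamma)\mapsto(q',\gamma',d)$ and all $i$ such that $i$ and $i+d$ lie in $\set{1,\dots,S(m)}$.
The $\pi$-successors of a configuration are exactly its successor configurations.
So the machine accepts iff the initial configuration satisfies $\dia{\pi^*}b_{1,q_f}$.
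This formula has length $\Theta(S)$, and the instance can be written down in space $O(S\log S)=o(S^2)$.
Item~1 follows.

For $S(m)=m$, the reduction takes polynomial time.
So the hypothesis of Item~2 gives $\mathrm{NSPACE}(m)\subseteq\mathrm{DTIME}(2^m)$.
Suppose that $\mathrm{NL}=\mathrm{P}$.
A language in $\mathrm{DTIME}(2^{O(m)})$, padded to length $2^m$, lies in $\mathrm{P}$ and hence in $\mathrm{NL}$.
The unpadded language therefore lies in $\mathrm{NSPACE}(m)$.
Thus $\mathrm{DTIME}(2^{O(m)})\subseteq\mathrm{DTIME}(2^m)$, which contradicts the time hierarchy theorem.
\qed
\end{proof}

\end{document}
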